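\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RE}{R_{\exp}}

\title{Filtering of Gaussian signals with convex criteria:\\ sharp bounds for the Kalman filter\\ and for linear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman filter need not be optimal for a criterion involving the whole error trajectory. We determine the order of its worst loss against all nonlinear causal filters. In a time-varying linear Gaussian model with a $d$-dimensional state, the Kalman error divided by $Cd$ has no larger expected loss than the error of any filter. This holds simultaneously for all convex losses which depend only on the absolute values of the errors. The constant $C$ is universal, the horizon does not enter, and the order $d$ is sharp. For general real Gaussian signals of length $T$, we also compare the best affine filter with the best filter, the risk being the root mean square of a norm of the error. The worst ratio has exact order $\log T$ over all norms, $\sqrt{\log T}$ over norms invariant under sign changes, and $\sqrt{\log\log T}$ over norms invariant under sign changes and permutations.
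\end{abstract}

\section{Introduction}

In a Gaussian model, the conditional mean minimizes every even convex loss of the error at a fixed date (Anderson \cite{And}, Sherman \cite{She}). Kalman \cite{Kal} took this property as a starting point. It fails for criteria which couple different dates. For the exponential of a sum of squared errors, the optimal filter is in general a different linear filter, the linear exponential Gaussian (LEG) filter. This was shown by Speyer, Fan and Banavar \cite{SFB} for Markov models and by Kleptsyna, Le Breton and Viot \cite{KLV} for arbitrary Gaussian sequences. Their solutions depend on the exponent being quadratic. For other criteria, such as the largest error or the sum of the $k$ largest errors, two questions remain. How much can be lost by keeping the Kalman filter? How much can be lost by using a linear filter at all?

We study these questions for a jointly Gaussian sequence $(X_t,Y_t)_{1\le t\le T}$, which may be taken centered. The signal $X_t$ is real, the observation $Y_t$ is finite dimensional, and degenerate laws are allowed. An example is the model of \cite{KLV},
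\begin{equation}\label{obs}
Y_t=A_tX_t+\varepsilon_t,
\end{equation}
with real $A_t$ and standard Gaussian white noise $\varepsilon$ independent of $X$. Put $\YY_t=\sigma(Y_1,\dots,Y_t)$ and $\pi_t=\E(\,\cdot\mid\YY_t)$. A \emph{filter} is any sequence $h$ such that $h_t$ is $\YY_t$-measurable. We call $(\pi_t(X_t))$ the Kalman filter, even without a Markov assumption, and denote its error by
$$
\delta_t=X_t-\pi_t(X_t).
$$
A function on $\R^T$ is \emph{absolute} if it is invariant under changes of sign of the coordinates. It is \emph{symmetric} if it is also invariant under their permutations. An absolute convex function is nondecreasing in each $|x_t|$. The risk-averse LEG loss $\exp\{\frac\mu2\sum_tQ_tx_t^2\}$, with $\mu>0$ and $Q_t\ge0$, is absolute and convex. The letters $c,C$ denote positive universal constants.

The first result concerns linear Gaussian state models of dimension $d$. For every filter $h$ and every absolute convex $\Lambda$,
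$$
\E\,\Lambda\big(\delta/(Cd)\big)\le\E\,\Lambda(X-h),
$$
whatever the horizon and the time-varying coefficients. The order $d$ cannot be lowered, even for the LEG loss.

The second result concerns general Gaussian signals and the risk $(\E\|X-h\|^2)^{1/2}$. The largest possible ratio of the optimal affine risk to the optimal risk has the following order as $T\to\infty$:
\begin{center}
\begin{tabular}{ccc}
all norms & absolute norms & symmetric norms\\ \hline
\rule{0pt}{14pt}$\log T$ & $\sqrt{\log T}$ & $\sqrt{\log\log T}$
\end{tabular}
\end{center}
In the last two cases the Kalman filter itself achieves the upper bound. All three lower bounds occur in model \eqref{obs}, for signals and norms constructed for this purpose.

The closest predecessors of the first result that we know deal with worst-case energy gains. Hassibi and Kailath \cite{HK} bound the gain of the Kalman filter when the noiseless output is estimated. For time-invariant systems of order $d$, the bound of Enns and Glover (see \cite{Glo}) compares the $H^\infty$ and Hankel norms within a factor $2d$. Our sharpness example is of the kind familiar in that theory. Our proof removes one state dimension at a time, as in cascade factorization \cite{DV}. Its main point is to keep the losses of the successive steps from multiplying. The dyadic argument behind Theorem~\ref{main}(a) is that of Rademacher and Menshov; compare \cite{KP}.

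For the second result, the upper bound $\log T$ follows directly from Pisier's $K$-convexity inequality \cite{Pis}. The matching example adapts Bourgain's construction \cite{Bou} so as to exclude every linear filter. The example for absolute norms uses a different mechanism, a median of three linear statistics on a binary tree. We pass from it to symmetric norms by a block embedding in the spirit of Lindenstrauss \cite{Lin}. Affine rules have been compared with general ones for worst-case optimization problems in \cite{BG}.

Section~\ref{kalman} proves the comparison for convex criteria. Section~\ref{norms} states the results for norms and proves the upper bounds. Section~\ref{examples} gives the examples in which all linear filters fail. Section~\ref{cases} contains particular cases and an application to control.

\section{The Kalman filter under convex criteria}\label{kalman}

We use the following condition.
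\begin{enumerate}
\item[$(M_d)$] There is a sequence $Z_t\in\R^d$ such that
$$
Z_t=F_tZ_{t-1}+w_t,\qquad Y_t=H_tZ_t+v_t,\qquad X_t=c_t'Z_t.
$$
The coefficients are deterministic. The vector $Z_0$ and the pairs $(w_t,v_t)$ are independent, centered and Gaussian.
\end{enumerate}
No stability, observability or nondegeneracy is required.

\begin{theorem}\label{main}
Consider the inequality
\begin{equation}\label{dom}
\E\,\Lambda(\delta/K)\le\E\,\Lambda(X-h).
\end{equation}
\begin{enumerate}
\item[(a)] For every Gaussian pair $(X,Y)$, it holds with $K=1+\lceil\log_2T\rceil$ for all filters $h$ and all absolute convex $\Lambda:\R^T\to\R$.
\item[(b)] Under $(M_d)$, it holds for the same $h$ and $\Lambda$ with $K=Cd$.
\item[(c)] For $d\ge2$ and $T\ge2^{d+1}$, there are a model satisfying $(M_d)$, a linear filter $h$ and a loss $\Lambda(x)=\exp\{\frac\mu2\sum_tx_t^2\}$, $\mu>0$, for which it fails whenever $0<K\le d/68$.
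\end{enumerate}
\end{theorem}

The proof is given at the end of Section~\ref{removal}.

\begin{rem}
Part (b) also covers the estimation of several linear functionals of the state at each date, for instance all its coordinates. It suffices to insert dates at which the state does not move and nothing is observed.
\end{rem}

\subsection{A reflection lemma}\label{reflection}

Fix $h$ and $\Lambda$ with $\E\Lambda(X-h)<\infty$. Take any $b>\E\Lambda(X-h)-\Lambda(0)$. For a random vector $\xi$ in $\R^T$, set
$$
[\xi]=\inf\{a>0:\ \E\Lambda(\xi/a)-\Lambda(0)\le b\}\in[0,\infty].
$$
Then $[X-h]\le1$. To obtain \eqref{dom}, it suffices to prove $[\delta]\le K$ and let $b$ decrease.

The gauge $[\cdot]$ is homogeneous and subadditive. It depends only on the law of $\xi$, and it is nondecreasing in the variables $|\xi_t|$. By Jensen's inequality, conditional expectation does not increase it. In particular,
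\begin{equation}\label{cov}
[\xi]\le a[\xi']\quad\text{for centered Gaussian $\xi,\xi'$ with }\operatorname{cov}\xi\le a^2\operatorname{cov}\xi'.
\end{equation}

Realize the Gaussian variables as linear functions on a Euclidean space with its standard Gaussian measure. We identify them with vectors of that space, so that $\langle u,v\rangle=\E uv$. The $L^p$ norm is written $\|\cdot\|_p$.

Put $\Delta_t=\delta_t$ for part (a) and $\Delta_t=Z_t-\pi_t(Z_t)$ for part (b). If $s\ge t$, the coordinates of $\Delta_s$ are orthogonal to those of $Y_1,\dots,Y_t$. \emph{Until the end of the proof of parts (a) and (b), dates are numbered backwards.} In this numbering, let $\UU_t$ be the span of the coordinates of $\Delta_1,\dots,\Delta_t$. Let $P_t$ be the orthogonal projection onto $\UU_t$, with $P_0=0$.

Call a sequence $x$ \emph{adapted} if $x_t\in\UU_t$ for all $t$. Call a sequence $D$ of Borel functions \emph{admissible} if $D_t(\omega+u)=D_t(\omega)$ for all $u\in\UU_t$. For adapted $x$, define
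$$
\rho(x)=\inf\{[x+D]:\ D\text{ admissible}\}.
$$
The sequence $D_t=\pi_t(X_t)-h_t$ is admissible. Hence
\begin{equation}\label{rho}
\rho(\delta)\le1,\qquad\text{and clearly}\qquad\rho(x+y)\le\rho(x)+[y].
\end{equation}

\begin{lemma}\label{flip}
Let $(a_j,b_j]$ be disjoint intervals and $R_j$ disjoint sets of dates. For adapted $x$, put $\tilde x_t=(P_{b_j}-P_{a_j})x_t$ if $t\in R_j$, and $\tilde x_t=0$ outside the sets $R_j$. Then $\rho(\tilde x)\le\rho(x)$. If $b_j\le\min R_j$ for all $j$, then $[\tilde x]\le\rho(x)$.
\end{lemma}

\paragraph{Proof}
For signs $s=(s_j)$, let $O_s$ multiply the range of $P_{b_j}-P_{a_j}$ by $s_j$ and fix the orthogonal complement of these ranges. It preserves the Gaussian measure and each $\UU_t$. Given $e=x+D$ with $D$ admissible, define $\tilde e_t(\omega)$ for $t\in R_j$ as the average over $s$ of $s_je_t(O_s\omega)$. Put $\tilde e_t=0$ at the other dates. Then $[\tilde e]\le[e]$, and $\tilde e=\tilde x+\tilde D$ with $\tilde D$ admissible. If $t\in R_j$ and $b_j\le t$, then $D_t(O_s\omega)$ does not depend on $s_j$, so $\tilde D_t=0$. \qed

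\medskip
All partitions below are partitions of $\{1,\dots,T\}$ into intervals, called blocks. For a partition $\PP$, define
$$
x^{\PP}_t=x_t-P_{\min I}\,x_t,\qquad t\in I\in\PP.
$$
Lemma~\ref{flip}, with the intervals $(\min I,\max I]$ and the sets $I$, gives
\begin{equation}\label{restrict}
\rho(x^{\PP})\le\rho(x).
\end{equation}
If $\QQ$ refines $\PP$, then $(x^{\PP})^{\QQ}=x^{\QQ}$. If each block of $\PP$ contains at most $n$ blocks of $\QQ$, then
\begin{equation}\label{refine}
[x^{\PP}-x^{\QQ}]\le(n-1)\rho(x).
\end{equation}
Indeed, on a block $J\subset I$ the difference is $(P_{\min J}-P_{\min I})x_t$. For each $i=2,\dots,n$, apply the second assertion of the lemma to the $i$th sub-blocks of all the blocks $I$, and add the results.

\subsection{Removal of one state dimension}\label{removal}

A \emph{system of order $r$} is a sequence of subspaces $\MM_t\subset\UU_t$ of dimension at most $r$, with $P_{t-1}\MM_t\subset\MM_{t-1}$ for $t\ge2$. It follows that $P_s\MM_t\subset\MM_s$ for $s\le t$. An \emph{output} of the system is a sequence $x$ with $x_t\in\MM_t$.

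The next statement isolates a slowest direction of the system. On short blocks, its contribution is small.

\begin{proposition}\label{step}
Let $x$ be an output of a system of order $r\ge1$. There are a partition $\CC$, an adapted sequence $y$ and a function $\tau:\{1,\dots,T\}\to[0,1]$, nondecreasing on each block of $\CC$, with the following properties.
\begin{enumerate}
\item[(i)] Every date with $\MM_t=\{0\}$ starts a block of $\CC$, and $[x-x^{\CC}]\le2\rho(x)$.
\item[(ii)] If $\QQ$ refines $\CC$, then $(x-y)^{\QQ}$ is an output of a system of order $r-1$ whose space is $\{0\}$ at the first date of every block of $\QQ$.
\item[(iii)] If moreover $\tau$ increases by at most $\eta\in(0,1]$ on each block of $\QQ$, then
$$
[y^{\QQ}]\le C_1\eta^{1/4}\rho(x),
$$
where $C_1\ge1$ is universal.
\end{enumerate}
\end{proposition}

\paragraph{Proof}
\textbf{I.} Put $a_0=0$ and $a_1=1$. Let $a_{j+1}$ be the first $t>a_j$ such that
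$$
\|P_{a_j}v\|_2\le\tfrac12\|v\|_2\qquad\text{for all }v\in\MM_t.
$$
If there is none, put $a_{j+1}=T+1$ and stop. The blocks of $\CC$ are $I_j=[a_j,a_{j+1})$. Every date with $\MM_t=\{0\}$ starts a block.

Set $\tilde x_t=(P_{a_j}-P_{a_{j-1}})x_t$ on $I_j$. By Lemma~\ref{flip}, $[\tilde x]\le\rho(x)$. For real numbers $\alpha_t$, let
$$
V_j=\sum_{t\in I_j}\alpha_tP_{a_j}x_t\in\MM_{a_j}.
$$
By construction, $|\langle V_i,V_j\rangle|\le2^{-|i-j|}\|V_i\|_2\|V_j\|_2$ and $\|V_j-P_{a_{j-1}}V_j\|_2^2\ge\frac34\|V_j\|_2^2$. Therefore
\begin{equation}\label{frame}
\Big\|\sum_jV_j\Big\|_2^2\le3\sum_j\|V_j\|_2^2\le4\Big\|\sum_t\alpha_t\tilde x_t\Big\|_2^2 .
\end{equation}
The left side is the variance of $\sum_t\alpha_t(x_t-x^{\CC}_t)$. So (i) follows from \eqref{cov}.

\textbf{II.} On blocks with one date, put $y=0$ and $\tau=0$. These blocks contribute nothing to (ii) and (iii). Let $I=[a,a^+]$ be a block with $a^+>a$. There is a unit vector $v\in\MM_{a^+}$ with $\|P_av\|_2>1/2$. Put
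$$
\theta=\theta^I=P_av/\|P_av\|_2\in\MM_a,
$$
and let $\theta_t$ be the orthogonal projection of $\theta$ onto $\MM_t$, for $t\in I$.

For $a\le s\le t\le a^+$ and $u\in\MM_t$, we have $P_su\in\MM_s$, and hence
$$
\langle u,\theta\rangle=\langle P_su,\theta\rangle=\langle P_su,\theta_s\rangle=\langle u,\theta_s\rangle.
$$
Taking $u=\theta_t$ gives $\langle\theta_s,\theta_t\rangle=\|\theta_t\|_2^2$. Thus $(\theta_t)_{t\in I}$ has independent increments. With $\tau(t)=1-\|\theta_t\|_2^2$,
$$
\|\theta_t-\theta_s\|_2^2=\tau(t)-\tau(s).
$$
In particular $\tau$ is nondecreasing on $I$, and $\|\theta_t\|_2\ge\|\theta_{a^+}\|_2\ge\langle v,\theta\rangle>1/2$. Define
$$
y_t=\kappa_t\theta_t,\qquad\kappa_t=\langle x_t,\theta\rangle/\|\theta_t\|_2^2 .
$$
Then $x_t-y_t$ belongs to $\MM_t'=\MM_t\cap\theta^\perp$, which has dimension at most $r-1$ because $\theta_t\ne0$. Since $\theta\in\UU_a$, we have $P_{t-1}\MM'_t\subset\MM'_{t-1}$ for $a<t\le a^+$. The spaces $(\mathrm{Id}-P_{\min J})\MM_t'$, for $t\in J\in\QQ$, form the system required in (ii). On one-date blocks we take the zero space.

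\textbf{III.} Let $\gamma$ and $(\gamma_I)_{I\in\CC}$ be independent standard Gaussian variables. Write $I(t)$ for the block of $\CC$ containing $t$, and put $\theta^I=0$, $\kappa_t=0$ on one-date blocks. The variance of $\sum_t\alpha_t\langle x_t,\theta^{I(t)}\rangle\gamma_{I(t)}$ is at most $\sum_j\|V_j\|_2^2$. Since $|\kappa_t|\le4|\langle x_t,\theta^{I(t)}\rangle|$, inequalities \eqref{frame} and \eqref{cov} give
\begin{equation}\label{proxy}
\big[(\kappa_t\gamma_{I(t)})_t\big]\le\tfrac8{\sqrt3}[\tilde x]\le5\rho(x).
\end{equation}

Let $J\subset I$ be a block of $\QQ$ with first date $q$, and let $\eta_J$ be the increase of $\tau$ on $J$. For $t\in J$,
$$
y^{\QQ}_t=\kappa_t(\mathrm{Id}-P_q)(\theta_t-\theta_q).
$$
Put $B_J=\max_{t\in J}|(\mathrm{Id}-P_q)(\theta_t-\theta_q)|$ and $W_I=\max_{J\subset I}B_J$. The operator $\mathrm{Id}-P_q$ is a conditional expectation. So the inequalities of Jensen and Doob give $\|B_J\|_p\le2\sqrt{\eta_J}\,\|\gamma\|_p$ for $p\ge2$. As $\sum_{J\subset I}\eta_J\le1$ and $\eta_J\le\eta$, for $p\ge4$ we get
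$$
\|W_I\|_p\le2\|\gamma\|_p\Big(\sum_{J\subset I}\eta_J^{p/2}\Big)^{1/p}\le2\eta^{1/4}\|\gamma\|_p .
$$
These sub-Gaussian moment bounds imply
$$
\Pg(W_I>C\eta^{1/4}u)\le2\,\Pg(|\gamma|>u),\qquad u\ge0.
$$

The variables $W_I$ are independent, since they are functions of the mutually orthogonal spaces $\UU_{\max I}\ominus\UU_{\min I}$. Let $\beta_I$ be independent Bernoulli variables with mean $1/2$, independent of $W$. Then $\beta_IW_I$ is stochastically smaller than $C\eta^{1/4}|\gamma_I|$, and $W_I=2\E(\beta_IW_I\mid W)$. Consequently
$$
[y^{\QQ}]\le\big[(\kappa_tW_{I(t)})_t\big]
\le2\big[(\kappa_t\beta_{I(t)}W_{I(t)})_t\big]
\le2C\eta^{1/4}\big[(\kappa_t\gamma_{I(t)})_t\big].
$$
Together with \eqref{proxy}, this proves (iii). \qed

\paragraph{Proof of Theorem \ref{main}}
\textbf{(a)} Let $\PP_0$ be the partition with one block. Lemma~\ref{flip} gives $[\delta-\delta^{\PP_0}]\le1$. After $\lceil\log_2T\rceil$ rounds of bisection we reach the partition $\PP$ into single dates, for which $\delta^{\PP}=0$. By \eqref{refine}, each round costs at most $1$.

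\textbf{(b)} In the original time direction, the Kalman recursion reads
$$
\Delta_t=(\mathrm{Id}-L_tH_t)(F_t\Delta_{t-1}+w_t)-L_tv_t
$$
with deterministic gains $L_t$. So $\Delta$ is Gauss--Markov, and it remains so when time is reversed. The spans $\MM_t$ of the coordinates of $\Delta_t$ therefore form a system of order $d$, with output $\delta$.

Put $\eta=(4C_1)^{-4}$ and $n=\lceil17+1/\eta\rceil$. Start from $x^0=\delta$, the partition $\PP_0$ and the function $\sigma_0=0$. For $r=1,\dots,d$ we construct $x^r$, $\PP_r$ and $\sigma_r$ such that:
\begin{itemize}
\item $x^r$ is an output of a system of order $d-r$ whose space is zero at the first date of each block of $\PP_r$;
\item on each block of $\PP_r$, the function $\sigma_r$ is nondecreasing and increases by at most $\eta$.
\end{itemize}
Apply Proposition~\ref{step} to $x^{r-1}$, obtaining $\CC_r$, $y^r$ and $\tau_r$. By (i), $\CC_r$ refines $\PP_{r-1}$. The function
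$$
\sigma_r=16\sigma_{r-1}+\tau_r=\sum_{l\le r}16^{r-l}\tau_l
$$
is nondecreasing on each block of $\CC_r$, and increases there by at most $16\eta+1$. Split each such block into at most $n$ intervals on which $\sigma_r$ increases by at most $\eta$. This defines $\PP_r$. Set $x^r=(x^{r-1}-y^r)^{\PP_r}$. By (ii), the two required properties hold. By induction,
\begin{equation}\label{identity}
\delta^{\PP_r}=x^r+\sum_{l\le r}(y^l)^{\PP_r},\qquad 1\le r\le d.
\end{equation}

We claim that $\rho(x^r)\le2$ for all $r$. This is true for $r=0$. Suppose that it holds for all indices below $r$. On a block of $\PP_r$, each $\tau_l$ with $l\le r$ increases by at most $16^{l-r}\eta$. Hence (iii) gives
\begin{equation}\label{small}
[(y^l)^{\PP_r}]\le C_1\eta^{1/4}\,2^{l-r}\rho(x^{l-1})\le2^{l-r-1}.
\end{equation}
Now \eqref{identity}, \eqref{rho} and \eqref{restrict} yield $\rho(x^r)\le1+\sum_{l\le r}2^{l-r-1}\le2$. This proves the claim.

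Finally, write
$$
x^{r-1}-x^r=\big(x^{r-1}-(x^{r-1})^{\CC_r}\big)
+\big((x^{r-1})^{\CC_r}-(x^{r-1})^{\PP_r}\big)+(y^r)^{\PP_r}.
$$
By (i), \eqref{refine} and \eqref{small}, the three terms have gauges at most $4$, $2n$ and $1$. Since $x^d=0$, summation gives $[\delta]\le(2n+5)d$.

\textbf{(c)} We return to the original numbering. Put $m=d-1$, $\lambda_j=1-2^{-j}$ and
$$
\phi(i)=\sum_{j=1}^m2^{-j}\lambda_j^{i-1},\qquad i\ge1.
$$
Take independent standard Gaussian variables $g_1,\dots,g_T$, and define
$$
Y_t=g_t,\qquad U^j_t=\sum_{s>t}2^{-j}\lambda_j^{s-t-1}g_s,\qquad
X_t=\sum_{j=1}^mU_t^j=\sum_{s>t}\phi(s-t)g_s.
$$
Since $U^j_{t-1}=\lambda_jU^j_t+2^{-j}g_t$, the sequence $Z_t=(g_t,U^1_t,\dots,U^m_t)$ is Markov backwards, hence also forwards. So $(M_d)$ holds.

Here $\delta=X$. Testing the matrix of $g\mapsto X$ on constant vectors shows that its operator norm is at least
$$
\sum_{i\ge1}\phi(i)(1-i/T)\ge m-2^{m+1}/T\ge d/4.
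$$
Now take $h_t=\sum_{s<t}\phi(t-s)Y_s$. The matrix of $g\mapsto X-h$ is a Toeplitz section. With $u=|\sin(\omega/2)|>0$, the modulus of its symbol at $\omega$ is
$$
2\sum_{j=1}^m\frac{2^{-j}|\sin\omega|}{4^{-j}+4\lambda_ju^2}
\le4\sum_j\min\{2^ju,(2^ju)^{-1}\}\le16.
$$
Take $\mu=17^{-2}$. The right side of \eqref{dom} is finite, while the left side is infinite as soon as $d/(4K)\ge17$. \qed

\section{Norm criteria for general Gaussian signals}\label{norms}

Given a norm on $\R^T$, define the quadratic and exponential risks
$$
R(h)=\big(\E\|X-h\|^2\big)^{1/2},\qquad
\RE(h)=\inf\big\{r>0:\ \E e^{\|X-h\|^2/r^2}\le2\big\}.
$$
By Jensen's inequality, $R\le\RE$. For the classes of all norms, absolute norms and symmetric norms, let $\Gamma_T$ denote respectively
$$
\log T,\qquad\sqrt{\log T},\qquad\sqrt{\log\log T}.
$$

\begin{theorem}\label{upper}
Let $T\ge3$. For every Gaussian pair $(X,Y)$, every norm in one of the three classes and every filter $h$, there is an affine filter $\ell$ such that
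$$
\RE(\ell)\le C\,\Gamma_T\,R(h).
$$
For absolute and for symmetric norms, one can take $\ell$ to be the Kalman filter.
\end{theorem}

\begin{theorem}\label{lower}
For each of the three classes and all sufficiently large $T$, there are a model \eqref{obs}, a norm in the class and a filter $h$ such that every affine filter $\ell$ satisfies
$$
R(\ell)\ge c\,\Gamma_T\,\RE(h)>0.
$$
\end{theorem}

Thus $\Gamma_T$ is the exact order of the worst ratio, for both $R$ and $\RE$. Theorem~\ref{lower} is proved in Section~\ref{examples}. We use three known facts.
\begin{enumerate}
\item[(F1)] If $\xi$ is a centered Gaussian vector and $p$ is a seminorm with $\E p(\xi)>0$, then $\E\exp\{p(\xi)^2/(C\,\E p(\xi))^2\}\le2$ \cite[Section 3.1]{LT}. Consequently, for $m$ such seminorms,
$$
\E\max_{i\le m}\frac{p_i(\xi)}{\E p_i(\xi)}\le C\sqrt{\log(2m)}.
$$
\item[(F2)] Let $g$ be a standard Gaussian vector, let $f$ be a square integrable function of $g$ with values in $\R^N$, and put $\Pi f=\sum_ig_i\,\E(g_if)$. For every norm on $\R^N$,
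$$
(\E\|\Pi f\|^2)^{1/2}\le C\log(N+1)\,(\E\|f\|^2)^{1/2}.
$$
This is Pisier's inequality \cite[Chapter 2]{Pis}.
\item[(F3)] Let $S_k(x)$ be the sum of the $k$ largest numbers $|x_t|$. If $S_k(x)\le S_k(y)$ for all $k$, then $\|x\|\le\|y\|$ for every symmetric norm. This is Ky Fan's dominance theorem \cite[Chapter IV]{Bha}.
\end{enumerate}

The symmetric case rests on the following variant of L\'evy's reflection argument.

\begin{proposition}\label{topk}
For every Gaussian pair, every filter $h$ and every $k\le T$,
$$
\E S_k(\delta)\le2\,\E S_k(X-h).
$$
\end{proposition}

\paragraph{Proof}
Write $e=X-h=\delta+D$, where $D_t$ is $\YY_t$-measurable. Fix $\lambda>0$, put $N_x(\lambda)=\#\{t:|x_t|>\lambda\}$, and consider the events
$$
E_t=\big\{|\delta_t|>\lambda,\ \#\{s>t:|\delta_s|>\lambda\}<k\big\}.
$$
Exactly $\min\{k,N_\delta(\lambda)\}$ of them occur. The vector $(\delta_s)_{s\ge t}$ is symmetric and independent of $D_t$, and changing its sign preserves $E_t$. At least one of $|D_t+\delta_t|$ and $|D_t-\delta_t|$ is as large as $|\delta_t|$. Hence $\Pg(E_t,\,|e_t|>\lambda)\ge\frac12\Pg(E_t)$. Summing over $t$ gives
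$$
\E\min\{k,N_e(\lambda)\}\ge\tfrac12\,\E\min\{k,N_\delta(\lambda)\}.
$$
Integrate in $\lambda$, using $S_k(x)=\int_0^\infty\min\{k,N_x(\lambda)\}\,d\lambda$. \qed

\paragraph{Proof of Theorem \ref{upper}}
We may assume $R(h)<\infty$. By (F1), it suffices to bound $\E\|X-\ell\|$ for a linear filter $\ell$. Put $e=X-h$.

\emph{All norms.} By orthogonalization, $(X,Y)$ is a linear function of a standard Gaussian vector $g$ with $\YY_t=\sigma(g_1,\dots,g_{k_t})$. Since $\E(g_ih_t)=0$ for $i>k_t$, the sequence $\ell=\Pi h$ is a linear filter. Its error is $\Pi e$, and (F2) applies.

\emph{Absolute norms.} By symmetry and independence, $\E|\delta_t|\le\E|e_t|$. Let $M=\max_t|\delta_t|/\E|\delta_t|$, where terms with zero denominator are taken as zero. Then
$$
\|\delta\|\le M\,\|(\E|e_t|)_t\|\le M\,\E\|e\|,
$$
and $\E M\le C\sqrt{\log T}$ by (F1).

\emph{Symmetric norms.} Let $a$ be the expectation of the nonincreasing rearrangement of $(|e_t|)$. Then $\|a\|\le\E\|e\|$ and $S_k(a)=\E S_k(e)$. Let $M$ now be the maximum of $S_j(\delta)/\E S_j(\delta)$ over the powers of two $j\le T$. Given $k$, choose such a $j$ with $j\le k<2j$. By Proposition~\ref{topk},
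$$
S_k(\delta)\le2S_j(\delta)\le4M\,S_j(a)\le4M\,S_k(a).
$$
So (F3) gives $\|\delta\|\le4M\,\E\|e\|$. There are at most $1+\log_2T$ values of $j$, and therefore $\E M\le C\sqrt{\log\log T}$. \qed

\section{Discrepancy between linear and nonlinear filters}\label{examples}

We first work with exact observations. A \emph{scheme} consists of a standard Gaussian vector $g\in\R^n$, a linear map $x:\R^n\to\R^N$, a norm on $\R^N$ and integers $0\le k_1\le\dots\le k_N\le n$. A \emph{rule} is a Borel map $f:\R^n\to\R^N$ whose coordinate $f_t$ depends only on $g_1,\dots,g_{k_t}$. The scheme has \emph{gap} $\Gamma$ if there are a rule $f$ and a nonzero seminorm $p$ on $\R^n$ such that
$$
\|x-f\|\le p\quad\text{everywhere},\qquad
\E\|x(g)-\ell(g)\|\ge\Gamma\,\E p(g)\quad\text{for all linear rules }\ell.
$$

\begin{lemma}\label{transfer}
Suppose that a scheme has gap $\Gamma$, and let $T\ge N+n$. There are a model \eqref{obs} of length $T$, a norm of the same class as that of the scheme, and a filter $h$, such that $R(\ell)\ge c\,\Gamma\RE(h)>0$ for all affine filters $\ell$.
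\end{lemma}

\paragraph{Proof}
Give the $N$ coordinates of the scheme successive dates, with signal $x_t(g)$ and gain $A=0$. For each $i$, insert a date with signal $g_i$ and gain $A=a>0$, after the dates with $k_t<i$ and before those with $k_t\ge i$. Complete the sequence with zero signals.

For the first two classes, extend the norm by adding the absolute values of the new coordinates. For the symmetric class, take the maximum of the original norm over all choices of $N$ coordinates. In each case the new norm dominates the old norm of the original coordinates, with equality when the other coordinates vanish.

Dividing an inserted observation by $a$ gives $\tilde g_i=g_i+\varepsilon'_i/a$, where $\varepsilon'$ is standard Gaussian and independent of $g$. Let $h$ equal $f(\tilde g)$ at the original dates, $\tilde g_i$ at the inserted dates, and zero elsewhere. Then
$$
\|X-h\|\le p(\tilde g)+\|\zeta\|/a,
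$$
where $\zeta$ is a linear function of $\varepsilon'$ not depending on $a$. By (F1), $\RE(h)\le C\,\E p(g)$ for large $a$. The errors at the inserted dates make $\RE(h)$ positive.

If $\ell$ is an affine filter, the original coordinates of $\E(\ell\mid g)$ form an affine rule. Removing its constant term does not increase the expected norm of its error, by symmetry and convexity. Jensen's inequality now gives $R(\ell)\ge\Gamma\,\E p(g)$. \qed

\subsection{An example with a general norm}

\begin{proposition}\label{exall}
For each $n\ge1$, there is a scheme with $N\le3ne^{2\sqrt n}$ and gap $\sqrt n/18$.
\end{proposition}

\paragraph{Proof}
For $S\subset\{1,\dots,n\}$, write $g_S=\prod_{j\in S}g_j$, and similarly $z_S$ for $z\in\{-1,1\}^n$. Consider the Riesz product
$$
F_g(z)=\sqrt n\,\operatorname{Im}\prod_{j=1}^n\Big(1+\frac{ig_jz_j}{\sqrt n}\Big)
=\sum_{|S|\text{ odd}}b_Sg_Sz_S.
$$
Here $b_S^2=n^{1-|S|}$ and $b_{\{j\}}=1$. Moreover $\E\max_z|F_g(z)|^2\le n(1+1/n)^n\le en$.

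Keep each set $S$ of odd size independently, with probability
$$
q_S=\min\{1,\,ne^{\sqrt n}n^{-|S|/2}\}.
$$
Let $\mathcal S$ be the family kept. It contains all singletons. Since $\sum_Sn^{-|S|/2}\le e^{\sqrt n}$,
$$
\E|\mathcal S|\le ne^{2\sqrt n},\qquad\sum_{S:\,q_S<1}b_S^2/q_S\le1.
$$
Put $\tilde F_g(z)=\sum_{S\in\mathcal S}q_S^{-1}b_Sg_Sz_S$. For fixed $g$, the difference $\tilde F_g-F_g$ is a sum of independent centered terms indexed by the sets with $q_S<1$. Symmetrize it and use the sub-Gaussian bound for a maximum of $2^{n+1}$ Rademacher sums. Averaging also over $g$, we obtain
$$
\E\max_z|\tilde F_g(z)-F_g(z)|
\le2\sqrt{2(n+1)\log2}\,\Big(\sum_{q_S<1}b_S^2/q_S\Big)^{1/2}\le4\sqrt n.
$$
By Markov's inequality, we can fix $\mathcal S$ with $|\mathcal S|\le3ne^{2\sqrt n}$ and $\E\max_z|\tilde F_g(z)|\le14\sqrt n$.

Index the coordinates of the scheme by $\mathcal S$, and use the norm
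$$
\|w\|=\max_z\Big|\sum_{S\in\mathcal S}w_Sz_S\Big|.
$$
The singletons come first, with $x_{\{j\}}=g_j$ and nothing observed. Then all of $g$ is revealed, and the remaining coordinates have $x_S=0$. Let $p(g)$ be the minimum of $\|w\|$ subject to $w_{\{j\}}=g_j$ for all $j$. A Borel choice of minimizer $w(g)$ defines a rule $f=x-w$ with $\|x-f\|=p$. The coefficients of $\tilde F_g$ are feasible, so $\E p(g)\le14\sqrt n$.

For a linear rule $\ell$, evaluate the sum at $z_j=\operatorname{sgn}g_j$. Since $\E(g_jz_S)=0$ when $|S|\ge3$,
$$
\E\|x-\ell\|\ge\sum_j\E|g_j|=n\sqrt{2/\pi}.
$$
This gives the stated gap. \qed

\subsection{An example with an absolute norm}\label{tree}

\begin{proposition}\label{exabs}
For each $k\ge1$, there is a scheme with an absolute norm, $n=3(2^k-1)$, $N=12^k$ and gap $\sqrt k/13$.
\end{proposition}

\paragraph{Proof}
\textbf{I.} Consider the binary tree with leaves $z\in\{-1,1\}^k$. Its internal nodes are the words $v$ of length $|v|<k$. The ancestors of $z$ are $v_j=(z_1,\dots,z_{j-1})$, for $1\le j\le k$. Attach to the internal nodes independent standard Gaussian vectors
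$$
G_v=(G_v(1),G_v(2),G_v(3)).
$$
Traverse the tree recursively: visit the subtree $(v,-1)$, reveal $G_v$, then visit the subtree $(v,1)$. At the leaf $z$, the vector $G_{v_j}$ is known exactly when $z_j=1$.

At this leaf, place one coordinate for each sequence $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $\{1,2,3\}$. Define the signal and three observable statistics by
$$
x_{z,\sigma}=\sum_{j:\,z_j=-1}G_{v_j}(\sigma_j(1)),\qquad
L^m_{z,\sigma}=\sum_{j:\,z_j=1}G_{v_j}(\sigma_j(m)),\quad m=1,2,3.
$$

Let $m\in\{1,2,3\}$, and let $s$ map the internal nodes to $\{1,2,3\}$. Define a probability $\nu_{m,s}$ on the coordinates as follows. The leaf $z$ is uniform. Given $z$, the $\sigma_j$ are independent, each uniform on the two permutations satisfying
$$
\sigma_j(1)=s(v_j)\ \text{ if }z_j=-1,\qquad
\sigma_j(m)=s(v_j)\ \text{ if }z_j=1.
$$
Every coordinate is charged by one of these measures. Thus
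$$
\|w\|=\max_{m,s}\|w\|_{L^2(\nu_{m,s})}
$$
is an absolute norm.

\textbf{II.} Take the rule
$$
f=L^1+L^2+L^3-2\operatorname{median}(L^1,L^2,L^3).
$$
The median of three numbers lies between any two of them. So, if $\{m,m',m''\}=\{1,2,3\}$,
$$
|f-L^m|\le|L^{m'}-L^{m''}|.
$$
Fix $G$, and put $q(G)^2=\sum_v2^{-|v|}\sum_iG_v(i)^2$. Under $\nu_{m,s}$,
$$
x-L^m=-\sum_{j=1}^kz_jG_{v_j}(s(v_j)).
$$
The terms are martingale differences in $z$, so this sum has $L^2$ norm at most $q(G)$. Given $z$, the variable $L^{m'}-L^{m''}$ is a sum of differences of two coordinates of the $G_{v_j}$, with independent symmetric signs. Its $L^2$ norm is therefore at most $\sqrt2\,q(G)$. Hence $\|x-f\|\le p:=3q$, and $\E p\le3\sqrt{3k}$.

\textbf{III.} Now let $s(v)$ be the index of the largest coordinate of $G_v$. Choose $m$ uniformly and independently of $G$, and draw $(z,\sigma)$ from $\nu_{m,s}$. For every linear rule $\ell$,
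$$
\E\|x-\ell\|\ge\E x_{z,\sigma}-\E\ell_{z,\sigma}.
$$
The first term equals $\frac k2\,\E\max_iG_v(i)=3k/(4\sqrt\pi)$.

Given $(m,z)$, the pairs $(G_{v_j},\sigma_j)$ are independent, and each $\sigma_j$ is uniform on all six permutations. So $m$ is independent of $(z,\sigma)$. If $z_j=1$, the law of $G_{v_j}$ given $(m,z,\sigma)$ is the standard Gaussian law conditioned to have its largest coordinate at $\sigma_j(m)$. Averaging over $m$ restores the standard Gaussian law. Hence $\E(G_{v_j}\mid z,\sigma)=0$. The same identity holds for every node which is not an ancestor of $z$. These two cases include all vectors known at $z$, so $\E\ell_{z,\sigma}=0$. The gap is at least $\sqrt k/(4\sqrt{3\pi})\ge\sqrt k/13$. \qed

\subsection{An example with a symmetric norm}

\begin{proposition}\label{exsym}
A scheme with an absolute norm, $N$ coordinates and gap $\Gamma$ yields a scheme with a symmetric norm, the same $n$, at most $N^{4N+1}$ coordinates and gap $\Gamma/2$.
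\end{proposition}

\paragraph{Proof}
Rescale the coordinates so that the unit vectors have norm one. Then $|z_j|\le\|z\|$ and $|y_j|\le\|y\|_*$, where $\|\cdot\|_*$ is the dual norm. Replace coordinate $j$ by a block of $N^{4j}$ coordinates with the same information. Let $u_j$ be the indicator of that block divided by $N^{2j}$, and put $Uz=\sum_jz_ju_j$. Then $U'U=\mathrm{Id}$. Define the symmetric norm
$$
\|w\|_{\rm s}=\max_O\ \max_{\|y\|_*\le1}\langle w,OUy\rangle,
$$
where $O$ runs over the signed permutation matrices.

Taking $O=\mathrm{Id}$ gives $\|w\|_{\rm s}\ge\|U'w\|$. On the other hand, $|\langle u_i,Ou_j\rangle|\le N^{-2|i-j|}$. So, for $\|y\|_*\le1$,
$$
\langle Uz,OUy\rangle\le\sum_j|z_jy_j|+N^{-2}\sum_{i\ne j}|z_iy_j|\le2\|z\|.
$$
Use the signal $Ux$, the rule $Uf$ and the seminorm $2p$. If $\ell$ is a linear rule of the new scheme, then $U'\ell$ is a linear rule of the old one, and $\|Ux-\ell\|_{\rm s}\ge\|x-U'\ell\|$. \qed

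\paragraph{Proof of Theorem \ref{lower}}
In each construction, take the largest parameter for which Lemma~\ref{transfer} applies at horizon $T$. In Proposition~\ref{exall} this gives $\sqrt n\ge c\log T$. In Proposition~\ref{exabs} it gives $k\ge c\log T$. In Proposition~\ref{exabs} followed by Proposition~\ref{exsym}, it gives $k\ge c\log\log T$. \qed

\section{Particular cases and complements}\label{cases}

\subsection{Exponential criteria for Gauss--Markov signals}

Assume $(M_d)$. For every $\mu>0$ and all $Q_t\ge0$, Theorem~\ref{main} gives
$$
\E\exp\Big\{\frac{\mu}{2C^2d^2}\sum_{t=1}^TQ_t\delta_t^2\Big\}
\le\inf_h\E\exp\Big\{\frac\mu2\sum_{t=1}^TQ_t(X_t-h_t)^2\Big\}.
$$
The filter on the left uses neither $\mu$ nor $Q$. The AR(1) and MA(1) signals treated in \cite{KLV}, observed through \eqref{obs}, satisfy $(M_1)$ and $(M_2)$ respectively. For them the factor is a universal constant. The same inequality holds with the square of any absolute norm in the exponent.

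\subsection{Linear feedback in Gaussian control}

Consider a finite horizon linear system with centered, jointly Gaussian initial state and noises. Write the trajectory of states and controls as $\xi+Lu\in\R^N$, with $\xi$ Gaussian and $L$ deterministic. Any causal output feedback makes $u$ a causal function of the outputs of the uncontrolled system. Conversely, a causal linear function of those outputs can be realized by linear output feedback (see \cite{BBN}).

The operator $\Pi$ of (F2) preserves causality, and $\Pi(\xi+Lu)=\xi+L\Pi u$. So, for the root mean square of any norm of the trajectory, linear feedback is optimal within a factor $C\log(N+1)$.

\begin{rem}
The model obtained from Section~\ref{tree} satisfies $(M_{3k})$: its state consists of the vectors $G_v$ on the current branch. Thus, under $(M_d)$, for absolute norms and with the horizon unrestricted, the worst ratio for the \emph{best affine} filter lies between $c\sqrt d$ and $Cd$. We do not determine its order. Also, Theorems~\ref{upper} and~\ref{lower} treat the exponential criterion at a fixed level, whereas Theorem~\ref{main} covers every $\mu>0$. The risk-preferring case $\mu<0$ has a nonconvex loss and i, not covered.
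\end{rem}

\end{document}
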